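# Limits of Last-iterate Convergence: Continuous Pricing Policies in Games with Reference Effects Under Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo et al. (2025) show that gradient pricing in an $n$-firm logit market with reference effects reaches an $\epsilon$-approximate stationary Nash equilibrium (SNE) in $\widetilde{\mathcal O}(1/\epsilon)$ periods under loss neutrality and $\mathcal O(1/\epsilon^2)$ periods under loss aversion. Estimating the sensitivities costs another $\mathcal O(n)$ periods. We ask how far these bounds can be improved by deterministic policies that are continuous in each firm's own parameters. Feedback is exact, sensitivities are bounded, and no product is gain-seeking. If every product has a loss-aversion gap of at least $\Delta\ge0$, the optimal worst-case number of periods lies, up to additive constants, between
$$\min\Big\{\log_3 n,\ \log_2\log\tfrac1{\epsilon+\Delta}\Big\}\quad\text{and}\quad\min\Big\{\log_2 n,\ \log_2\log\tfrac1{\epsilon+\Delta}\Big\}.$$
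The lower bound holds even when each firm knows all its own parameters. For the upper bound, all firms follow a common protocol, and each observes only its own market share and reference price.

Section A gives the model and the main result, and Section B discusses earlier work and the assumptions. Section C proves two propositions on estimation and control. Sections D and E prove the upper and lower bounds, respectively, and Section F combines them. The supporting lemmas are in Section G, and Section H lists the constants.

## A. Model and Main Result

### A.1 The Market

Fix $\alpha\in[0,1)$, $\bar a\ge0$, $0<\underline s<\bar s$, and a price range $\mathcal P=[\underline p,\overline p]$ with $0<\underline p<1/(2\bar s)$ and $\overline p>(1+\bar a)/\underline s$. These six numbers are public. A *constant* is a quantity that depends only on them.

In period $t=1,2,\dots$, firm $i\in N=\{1,\dots,n\}$ posts a price $p_i^t\in\mathcal P$. Utilities, the market aggregate and market shares are
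$$u_i=a_i-b_ip_i+c_i^+(r_i-p_i)_+-c_i^-(p_i-r_i)_+,\qquad Z=1+\sum_{j\in N}e^{u_j},\qquad d_i=\frac{e^{u_i}}Z.\tag{A.1}$$
Reference prices follow $r_i^{t+1}=\alpha r_i^t+(1-\alpha)p_i^t$. The *type* of firm $i$ is $\theta_i=(a_i,b_i,c_i^+,c_i^-,r_i^1)$. For $n\ge2$ and $0\le\Delta\le\bar s-\underline s$, let $\mathcal M(n,\Delta)$ be the class of markets in which every firm satisfies
$$a_i\le\bar a,\qquad b_i,c_i^+,c_i^-\in[\underline s,\bar s],\qquad c_i^--c_i^+\ge\Delta,\qquad r_i^1\in\mathcal P.$$

We measure accuracy by the metric of Guo et al. (2025):
$$\widetilde\kappa(\mathbf p,\mathbf r)=\|\mathbf p-\mathbf r\|+\sum_{i\in N}\mathtt{dist}\big(0,[D_i^-,D_i^+]\big),\qquad D_i^\pm=\frac1{p_i}-(b_i+c_i^\pm)(1-d_i).\tag{A.2}$$
By their Proposition 3, it vanishes exactly when $\mathbf p=\mathbf r$ is an SNE.

### A.2 Information Structure

A firm's share, its revenue and the derivatives of its revenue in its own price depend on the competitors only through $Z$. The following definition therefore covers both revenue feedback and the first-order oracle.

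**Definition 1.** A *policy* is a family of functions $p_i^t=\pi_i^t(\theta_i;Z^1,\dots,Z^{t-1})$. It is *continuous* if each $\pi_i^t$ is continuous in $\theta_i$ for every fixed history of aggregates. It is *share-based* if, in every market of the class, each firm can carry it out using only its own past prices, reference prices and shares.

A policy may depend on $n$, $\Delta$ and the target accuracy. It may treat firms differently and depend on past aggregates in any way.

Let $T^\star(n,\epsilon,\Delta)$ be the least $T$ such that some continuous policy guarantees $\widetilde\kappa(\mathbf p^t,\mathbf r^t)\le\epsilon$ for all $t\ge T$ in every market of $\mathcal M(n,\Delta)$.

### A.3 Main Result

**Theorem 1.** *There is a constant $C$ such that, for all $n\ge2$, $\epsilon\ge0$ and $\Delta\in[0,\bar s-\underline s]$ with $\mu:=\epsilon+\Delta\in(0,1/e]$,*
$$\min\Big\{\log_3n,\ \log_2\log\frac1\mu\Big\}-C\ \le\ T^\star(n,\epsilon,\Delta)\ \le\ \min\Big\{\log_2n,\ \log_2\log\frac1\mu\Big\}+C.\tag{A.3}$$
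*The upper bound is achieved by a share-based policy. Moreover, for each $n$, $T^\star\ge\log_2n-C$ whenever $\mu$ is sufficiently small.*

Thus $T^\star=\log_2\log(1/\mu)+\mathcal O(1)$ when $n\ge(\log(1/\mu))^{\log_23}$. When $\mu$ is small enough in terms of $n$, we have $T^\star=\log_2n+\mathcal O(1)$. Between these regimes, the leading terms differ by a factor of at most $\log_23$. The case $\epsilon=0<\Delta$ concerns reaching an exact SNE under loss aversion.

## B. Discussion on Earlier Work and Assumptions

### B.1 Learning in Price Competition

Golrezaei et al. (2020) study mirror descent under linear demand with reference effects. For logit demand, Guo et al. (2023) obtain a squared error of $\mathcal O(1/t)$ in a duopoly.

Guo et al. (2025) obtain a squared error of $\widetilde{\mathcal O}(1/t^2)$ for online projected gradient ascent (`OPGA`) in loss-neutral oligopolies. Their variant `C-OPGA` needs $\mathcal O(1/\epsilon^2)$ periods under loss aversion. Their Appendix A estimates sensitivities one firm at a time and points out the resulting cost of $\mathcal O(n)$ periods. Proposition 1 below replaces this with exact identification in eleven periods. Light and Wang (2026) study noisy feedback and the bias caused by correlated price experiments.

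These works analyze particular algorithms. We know of no earlier lower bound for a general class of policies in this model.

### B.2 Root-finding and Continuous Measurements

Reducing a logit equilibrium to one equation in the aggregate is standard (Nocke and Schutz 2018), as is solving such an equation by inverse interpolation (Traub 1964). Limits on the order of root-finding go back to Brent et al. (1973) and to the conjecture of Kung and Traub (1974), which Colbrook (2026) proved using Wronskians. Our Lemma 3 is a quantitative use of the classical Wronskian factorization (Pólya 1922). We claim no novelty for the order-two barrier under linear measurements.

Those barriers concern linear measurements of an unknown function. They do not apply here because the unknown is a finite list of types, and each firm may encode its type *nonlinearly* in its price.

Nonlinear encoding can be much more powerful. Krieg et al. (2024) recover a vector in $\mathbb R^m$ to any accuracy from $\lceil\log_2m\rceil+1$ adaptive continuous measurements. Our $\log_2n$ policy adapts their search to sums of private signals, using shifted grids as in Kolmogorov (1957). It shows that no doubly exponential barrier can hold for all horizons when $n$ is fixed.

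The main new tool is Lemma 1. It combines mountain climbing (Whittaker 1966) with a stability argument for Cauchy's equation in the style of Hyers (1941). By tripling the number of firms for each period, it reduces arbitrary continuous signals to linear constraints. The lower-bound question of Krieg et al. for unrestricted continuous measurements is not settled here.

### B.3 Scope of the Results

The lower bound covers `OPGA` in loss-neutral markets with any step-sizes. It does not cover hard thresholds on private data, such as the pausing rule of `C-OPGA`, or randomized and average-case guarantees. Some regularity is necessary, as Remark 1 shows, and it plays the same role in the theory of message spaces (Mount and Reiter 1974). The hard markets contain firms with very small shares.

The upper bounds require exact feedback and participation by all firms. Unlike `OPGA`, they use $\alpha$ and the firm's own reference price, but they need no derivative oracle. We make no claim about noise or incentives.

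## C. Proofs of Propositions

### C.1 Proof of Proposition 1

**Proposition 1.** *There is an eleven-period schedule, continuous and share-based, after which every firm knows $b_i$, $c_i^+$, $c_i^-$ and $\sigma_i:=e^{a_i}/\bar Z$ exactly, where $\bar Z$ is the aggregate in period 2. From then on, every firm can compute $Z^t/\bar Z$ from its share.*

*Proof of Proposition 1.* In period 1, all firms post the midpoint of $\mathcal P$. The resulting reference prices $\bar r_i$ are at distance at least $h:=(1-\alpha)(\overline p-\underline p)/2$ from both endpoints. In period 2, each firm posts $\bar r_i$. Denote its utility and share in that period by $\bar u_i$ and $\bar d_i$.

A *pulse* is the three-period price sequence $\bar r_i+h,\ \bar r_i+(1-\alpha)h,\ \bar r_i-\alpha h$. It returns the reference price to $\bar r_i$. In its three phases, the utility differs from $\bar u_i$ by
$$\delta_{i,1}=-(b_i+c_i^-)h,\qquad\delta_{i,2}=-(1-\alpha)b_ih,\qquad\delta_{i,3}=(\alpha b_i+c_i^+)h.\tag{C.1}$$
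Split $N$ into nonempty sets $N_1$ and $N_2$. First $N_1$ pulses, then $N_2$, and then all of $N$. A firm that is not pulsing posts $\bar r_i$.

Fix a phase $s$, and let $d_i^S$ be the share of firm $i$ when the set $S$ pulses. The pulse of $N_2$ adds $Y=\sum_{j\in N_2}e^{\bar u_j}(e^{\delta_{j,s}}-1)$ to the aggregate, whether or not $N_1$ pulses. All its terms have the same strict sign, so $Y\ne0$. Hence, for $i\in N_1$,
$$\frac{1/d_i^{N_2}-1/\bar d_i}{1/d_i^{N}-1/d_i^{N_1}}=\frac{Ye^{-\bar u_i}}{Ye^{-\bar u_i-\delta_{i,s}}}=e^{\delta_{i,s}}.\tag{C.2}$$
The symmetric formula holds for $i\in N_2$. Eq. (C.1) then determines the three sensitivities. Finally, $\sigma_i=\bar d_ie^{b_i\bar r_i}$ and $Z^t/\bar Z=\sigma_ie^{u_i^t-a_i}/d_i^t$, where $u_i^t-a_i$ is now known. □

### C.2 Proof of Proposition 2

Let $\mathcal Q=[1/(2\bar s),(1+\bar a)/\underline s]$, and let $\xi>0$ be its distance from the endpoints of $\mathcal P$.

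**Proposition 2.** *A firm that knows its sensitivities and reference price can do each of the following by a continuous rule.*

- *Emulate any $q\in\mathcal P$, that is, obtain the utility $a_i-b_iq$ in the current period.*
- *Steer to any $q\in\mathcal Q$, that is, reach and keep $p_i=r_i=q$ within a constant number of periods.*

*Proof of Proposition 2.* To emulate $q$, post $(b_iq+cr_i)/(b_i+c)$, where $c=c_i^+$ if $q\le r_i$ and $c=c_i^-$ otherwise. This price lies between $q$ and $r_i$ and gives the required utility.

To steer, post $\mathtt{Proj}_{\mathcal P}\big((q-\alpha r_i)/(1-\alpha)\big)$. If the projection is inactive, the next reference price is $q$. Otherwise the reference price moves toward $q$ by at least $(1-\alpha)\xi$ without passing it. □

## D. Proof of Theorem 2

**Theorem 2 (Upper Bounds).** *Let $\mu=\epsilon+\Delta\in(0,1/e]$. There are a constant $C$ and a continuous share-based policy such that, in every market of $\mathcal M(n,\Delta)$,*
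$$\widetilde\kappa(\mathbf p^t,\mathbf r^t)\le\epsilon,\qquad\forall t\ge\min\{\log_2n,\ \log_2\log(1/\mu)\}+C.$$

*Proof of Theorem 2.* The firms begin with the schedule of Proposition 1. Part 1 reduces the remaining task to finding one number, and Parts 2 and 3 give two ways to find it.

**Part 1. Reduction.** Put $\beta_i=b_i+(c_i^++c_i^-)/2$. For $x\ge-1/4$, define $q_i(x)>0$ and $v_i(x)$ by
$$\frac1{\beta_iq_i(x)}+v_i(x)=1,\qquad v_i(x)=e^{a_i-b_iq_i(x)-x}.\tag{D.1}$$
The left side of the first equation is strictly decreasing in $q_i$. It exceeds one at the lower endpoint of $\mathcal Q$ and is at most $1/2+e^{-3/4}<1$ at the upper endpoint. Thus $q_i(x)\in\mathcal Q$. Let
$$H(x)=\log\Big(1+\sum_{i\in N}e^{a_i-b_iq_i(x)}\Big),\qquad F(x)=x-H(x).$$
Differentiating Eq. (D.1) gives
$$0\le-b_iq_i'=\frac{b_iv_i}{b_iv_i+1/(\beta_iq_i^2)}\le L:=\frac{2\bar s^2\overline p^2}{1+2\bar s^2\overline p^2}<1.\tag{D.2}$$
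Hence $0\le H'\le L$, and $H$ has a unique fixed point $x^\star>0$. Both $x^\star$ and $\log\bar Z$ are log-aggregates of states with $\mathbf p=\mathbf r$, so they differ by at most $\bar s\overline p$.

A firm can compute $q_i(x)$ from $x-\log\bar Z$. If all firms emulate $q_i(x)$, they all learn $F(x)$ in one period. The search rules below commute with translations of $x$, so $\bar Z$ itself is never needed. Each value of $x$ used is a function of past aggregates alone. On impossible histories we use $x=0$. The resulting policies are therefore continuous.

Suppose the firms agree on $\hat x$ with
$$|\hat x-x^\star|\le c_1\mu,\qquad c_1:=\min\Big\{\frac14,\ \frac1{16\bar s(1+e^{\bar a})}\Big\},\tag{D.3}$$
and steer to $q_i(\hat x)$. Then $d_i=v_ie^{F(\hat x)}$ and
$$D_i^\pm=\beta_i(d_i-v_i)\pm\tfrac12(c_i^--c_i^+)(1-d_i),\qquad\sum_{i\in N}\beta_i|d_i-v_i|\le4\bar s|F(\hat x)|\le\frac{\mu}{4(1+e^{\bar a})}.$$
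If $\epsilon\ge\mu/2$, this gives $\widetilde\kappa\le\epsilon$. Otherwise $\Delta>\mu/2$. Since $1-d_i\ge1/(1+e^{\bar a})$, every interval $[D_i^-,D_i^+]$ then contains zero, and $\widetilde\kappa=0$. It remains to achieve Eq. (D.3).

**Part 2. Search in $\log_2\log(1/\mu)+\mathcal O(1)$ periods.** The parameters $(e^{a_i-x^\star},b_i,\beta_i)$ lie in a fixed compact set, on which Eq. (D.1) has a nonzero derivative in $q_i$. By the holomorphic implicit function theorem, there is a constant radius, at most $1/4$, such that every $q_i$ extends to the disc of that radius around $x^\star$ and satisfies
$$\big|e^{-b_i(q_i(x)-q_i(x^\star))}-1\big|\le1/2.$$
Because shares sum to less than one, $|e^{H(x)-H(x^\star)}-1|\le1/2$ on that disc. Thus $F$ is holomorphic there, with $|F|\le1$ and $F'(x^\star)\ge1-L$. By Cauchy's estimates and Rouché's theorem, there is a constant $\rho\in(0,1/e]$ such that $F^{-1}$ extends holomorphically to $|y|\le\rho$, with $|F^{-1}(y)-x^\star|\le1/4$.

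Write $y_j=F(x_j)$ and $\eta_j=2|y_j|/\rho$. Starting at $\log\bar Z$, a constant number of iterations of $H$ gives a point $x_0$ with $\eta_0\le\rho$. Set $x_1=H(x_0)$, so that $\eta_1\le L\eta_0$. For $k\ge1$, let $x_{k+1}$ be the value at zero of the polynomial interpolating $(y_0,x_0),\dots,(y_k,x_k)$. If some $y_k=0$, keep $x_k$ instead.

Hermite's remainder formula on $|y|=\rho$ yields, inductively,
$$|x_{k+1}-x^\star|\le\frac14\prod_{j=0}^k\eta_j,\qquad\eta_{k+1}\le\frac12\prod_{j=1}^k\eta_j.\tag{D.4}$$
In particular, the nonzero $\eta_j$ decrease strictly, so the nodes are distinct. The products $\Pi_k=\prod_{j=1}^k\eta_j$ satisfy $\Pi_1\le1/e$ and $\Pi_{k+1}\le\Pi_k^2$. Hence $|x_{k+1}-x^\star|\le\exp(-2^{k-1})$, which gives Eq. (D.3) in the stated time.

**Part 3. Search in $\log_2n+\mathcal O(1)$ periods.** If $0\le m_i\le\underline sh\bar d_i$, firm $i$ can emulate $\bar r_i-\log(1+m_i/\bar d_i)/b_i$. When all firms do so, they learn $\sum_im_i=Z/\bar Z-1$. One such period reveals $\sigma_0:=1/\bar Z=1-\sum_i\bar d_i$.

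Set $\tau_i=b_i/\beta_i$ and $\sigma_{n+i}=\tau_i\sigma_i$. One period also reveals $\sum_{j=1}^{2n}\psi_j(\sigma_j)$ for any public continuous functions $\psi_j\ge0$ that vanish near zero. Indeed, $\sigma_{n+i}\le\sigma_i\le\min\{e^{\bar a},\bar d_ie^{\bar s\overline p}\}$, so a sufficiently small public multiple of $\psi_i(\sigma_i)+\psi_{n+i}(\sigma_{n+i})$ is an admissible $m_i$.

Fix a mesh $\delta>0$, and let $M$ be the least power of two exceeding $2n$. Choose disjoint nondegenerate closed intervals $I_1,\dots,I_M\subset(0,\delta)$. Choose continuous $\delta$-periodic functions $\psi^l:\mathbb R\to[0,1]$ that equal one on $I_l$ and have disjoint supports avoiding zero.

The numbers $\sum_{j=1}^{2n}\psi^l(\sigma_j)$, $l=1,\dots,M$, have average less than one. In each period, measure their total over half of the remaining indices, and keep a half whose average is less than one. After $\log_2M$ periods, we have an index $l$ such that none of $\sigma_1,\dots,\sigma_{2n}$ lies in $I_l+\delta\mathbb Z$.

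Let $\chi$ be continuous, nondecreasing, and equal to $0,1,2,\dots$ on the successive components of $[0,\infty)\setminus(I_l+\delta\mathbb Z)$. One more period reveals $\sum_{j=1}^{2n}B^j\chi(\sigma_j)$, where $B>\chi(e^{\bar a})+1$ is an integer. Its digits in base $B$ determine every $\sigma_j$ to within $\delta$.

For $\tau>0$, let $V_\tau:[0,\infty)\to[0,1)$ be the inverse of
$$v\mapsto v\exp\Big(\frac{\tau v}{1-v}\Big).\tag{D.5}$$
Then $V_\tau(0)=0$ and $0<V_\tau'\le1$. By Eq. (D.1), $y=x^\star-\log\bar Z$ is the unique solution of
$$\sigma_0e^{-y}+\sum_{i\in N}V_{\tau_i}(\sigma_ie^{-\tau_i-y})=1.$$
This solution is continuous on the compact set given by $1/(1+ne^{\bar a})\le\sigma_0\le1$ and $0\le\underline s\sigma_i/(2\bar s)\le\sigma_{n+i}\le\sigma_i\le e^{\bar a}$, where a term with $\sigma_i=0$ is read as zero. The firms use a common rule to select a point of this set consistent with their observations. By uniform continuity, a sufficiently small $\delta$ gives Eq. (D.3). □

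**Remark 1.** Without continuity, the firms could skip the bisection and use $\chi(\sigma)=\lfloor\sigma/\delta\rfloor$. A constant number of periods would then suffice for every $\mu>0$.

**Remark 2.** Theorem 2 takes the target accuracy as an input. Without one, the firms can run Part 2 forever and steer to $q_i(x_k)$ before each evaluation. By Eqs. (D.2) and (D.4), each steering step takes one period after a constant time. In loss-neutral markets, with unique SNE $\mathbf p^\star$, this gives
$$\|\mathbf p^t-\mathbf p^\star\|_\infty+\|\mathbf r^t-\mathbf p^\star\|_\infty\le C\exp(-2^{t/2}/C),\qquad\forall t\ge1.$$
We do not know whether $2^{t/2}$ can be replaced by $2^t$ in this version.

## E. Proof of Theorem 3

**Theorem 3 (Lower Bounds).** *There is a constant $C$ such that the following statements hold for every integer $T\ge1$.*

1. *Let $n\ge3^{T+1}$ and $\Delta\le\exp(-C2^T)$. For every continuous policy, some market in $\mathcal M(n,\Delta)$ with $c_i^--c_i^+=\Delta$ for all $i$ satisfies*
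$$\widetilde\kappa(\mathbf p^t,\mathbf r^t)>\exp(-C2^T),\qquad\forall t\le T.\tag{E.1}$$
*If $\Delta=0$, the same bound holds for $\|\mathbf p^t-\mathbf p^\star\|_\infty+\|\mathbf r^t-\mathbf p^\star\|_\infty$.*
2. *There is $\epsilon_T>0$, independent of the policy and of $n$, such that statement 1 holds for all $n\ge2^{T+1}$ with $\epsilon_T$ in place of $\exp(-C2^T)$.*

*Proof of Theorem 3.* We announce the aggregates one period at a time and keep a connected set of markets consistent with them. We then show that the equilibrium still varies over this set. A *continuum* is a nonempty compact connected subset of a Euclidean space, and $\operatorname{osc}_Xg=\max_Xg-\min_Xg$.

**Part 1. The hard markets.** Give every firm $b_i=b$, $c_i^+=\underline s$, $c_i^-=\underline s+\Delta$ and $r_i^1=\underline p$, where $b$ is chosen in Lemma 2. Write $\tau=b/(b+\underline s)$ and $V=V_\tau$. The only unknowns are the *weights* $w_i=e^{a_i-\tau}$. Their upper limits will sum to at most $1/4$, which ensures $a_i<0$. Define
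$$\Phi(z;\mathbf w)=z+\sum_{i\in N}V(w_iz).$$
Since $1\le\partial_z\Phi\le5/4$, the equation $\Phi=1$ has a unique root $z(\mathbf w)\in[4/5,1]$, continuous in $\mathbf w$. For $\Delta=0$, this root is the no-purchase probability at the SNE.

Consider a set $\Omega$ of weight vectors of the following form. Some firms are *frozen* at fixed weights. The others are partitioned into *groups*, and the weights of each group $G$ range independently over a continuum $X_G$. Then $R=z(\Omega)$ is an interval, whose length we denote by $\ell$. Put
$$o_G(z)=\operatorname{osc}_{X_G}\sum_{i\in G}V(w_iz),\qquad\underline o_G=\min_{z\in R}o_G(z).$$
We claim that
$$o_G(z)\le\tfrac54\ell\quad\forall z\in R,\qquad\qquad\sum_G\underline o_G\ge\tfrac34\ell.\tag{E.2}$$

For the first inequality, $\Phi(z;\mathbf w)-1$ equals $z-z(\mathbf w)$ times a number in $[1,5/4]$. It therefore stays in an interval of length $5\ell/4$.

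For the second, let $z=z(\mathbf w)$ and $z(\mathbf w')$ be the left and right endpoints of $R$. Then
$$\ell\le\Phi(z;\mathbf w)-\Phi(z;\mathbf w')\le\sum_Go_G(z).$$
Each $o_G$ is Lipschitz with constant $W_G:=\sum_{i\in G}\max w_i$, and $\sum_GW_G\le1/4$. This proves the claim.

Applying the first inequality to a set with a single group gives one more fact:

**(P)** If all groups except $G$ are fixed at arbitrary points, varying $G$ moves the root over an interval of length at least $\frac45\underline o_G$.

For statement 1, create $T$ *pools* of firms. Pool $k$ has $(3^{k+1}-1)/2$ firms, each with a weight in
$$\Theta_k=\Big[\frac{\omega_k}{4D_k^2},\ \omega_k\Big],\qquad\omega_k=\frac{6^{-k}e^{-k^2}}8,\qquad D_k=A2^{k+1},$$
where the positive integer $A$ is fixed in Part 3. The first $m$ pools contain fewer than $3^{m+1}$ firms, and pool $k$ has total weight at most $\frac3{16}2^{-k}e^{-k^2}$. Freeze all other firms at positive weights of total at most $1/16$. Initially, each pool firm forms its own group. This defines $\Omega_0$.

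**Part 2. Choosing the aggregates.** We construct nested sets $\Omega_0\supset\Omega_1\supset\cdots$. Write $R_j=z(\Omega_j)$, $\ell_j=|R_j|$ and $\lambda_j=\log(1/\ell_j)$. Part 3 shows inductively that $\ell_j>0$.

Once $Z^1,\dots,Z^{j-1}$ are announced, let $f_i^j(w)$ be the value of $e^{u_i^j}$ that the policy produces when firm $i$ has weight $w$. This function is continuous. After period $j$, each group $G$ will lie in one pool $k$ and have two properties:

**(I1)** For every $t\le j$, the sum $\sum_{i\in G}f_i^t(w_i)$ is constant on $X_G$.

**(I2)** The group has a *lead firm* $i_G$ such that, for all continuous functions $(g_i)_{i\in G}$,
$$\inf_{\mathbf s\in\mathbb R^j}\operatorname{osc}_{\Theta_k}\Big(g_{i_G}-\sum_{t\le j}s_tf_{i_G}^t\Big)\le14^j\operatorname{osc}_{X_G}\sum_{i\in G}g_i(w_i).$$

Both hold for $j=0$. Period $j$ is handled in three steps.

*First, select a pivot group.* We have $\underline o_G\le W_G$, and the pools with $k\ge\sqrt{\lambda_{j-1}}$ have total weight at most $\ell_{j-1}/4$. The other pools contain fewer than $3^{\sqrt{\lambda_{j-1}}+1}$ groups. By Eq. (E.2), some group has $\underline o_G\ge3^{-\sqrt{\lambda_{j-1}}}\ell_{j-1}/6$. Call it the pivot.

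*Second, merge the other groups.* Within each pool, arrange them in triples and freeze any leftover groups at arbitrary points. Apply Lemma 1 to each triple, with the functions $m_G=\sum_{i\in G}f_i^j$. The merged group satisfies (I1). It inherits the lead firm of the group with the smallest $\operatorname{osc}m_G$. Property (I2) follows from Lemma 1 and the previous (I2), applied to $g_i-sf_i^j$.

A pool with at least $(3^{m+1}-1)/2$ groups retains at least $(3^m-1)/2$. Hence pool $k$ still has a group after period $k$.

*Third, use the pivot to place the root.* Temporarily fix one point in each merged continuum. By (P), the pivot moves the root over an interval $J$ with $|J|\ge3^{-\sqrt{\lambda_{j-1}}}\ell_{j-1}/8$.

For firm $i$ in pool $k$ and $t\le\min\{j,k\}$, Lemma 4 assigns a finite set $E_{i,t}\subset\mathbb C$ to $f_i^1,\dots,f_i^t$. Pool $k$ contributes at most $\frac32\cdot12^k$ points. Put a disc of radius $100^{-k}|J|$ around each of them. Over all pools, these discs cover a length of at most $3|J|\sum_{k\ge1}(0.12)^k<|J|$. So there is $z_j\in J$ such that
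$$\mathtt{dist}(z_j,E_{i,t})\ge\tfrac18\,100^{-k}3^{-\sqrt{\lambda_{j-1}}}\ell_{j-1}\tag{E.3}$$
for all these $k$, $i$ and $t$.

Freeze the pivot at a point giving the root $z_j$, and release the temporarily fixed groups. This defines $\Omega_j$, with $z_j\in R_j$. Announce $Z^j=1+\sum_if_i^j(w_i)$, which is constant on $\Omega_j$ by (I1). By induction, every market in $\Omega_j$ generates the announced history.

**Part 3. The remaining uncertainty.** Let $S_k=\lambda_0+\dots+\lambda_k$. We prove by induction that
$$2^{-k}S_k\le\lambda_0+C_1\sqrt A\sum_{m=1}^km^32^{-m/2}\le A,\tag{E.4}$$
where $C_1$ is a constant independent of $A$. Eq. (E.2), applied to one firm of pool 1, bounds $\lambda_0$ by a constant independent of $A$. The series converges, so the second inequality holds for all $k$ once $A$ is a sufficiently large constant.

Assume Eq. (E.4) for $k-1$. Take a group of pool $k$ after period $k$, and let $i$ be its lead firm. Set $K=16\cdot100^k\cdot3^{\sqrt{A2^k}}$. Eq. (E.3) gives $\mathtt{dist}(z_j,E_{i,t})\ge2\ell_{j-1}/K$ for $t\le j\le k$. We claim that
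$$\mathtt{dist}(z_k,E_{i,t})\ge\rho_t:=K^{-k}\ell_{t-1},\qquad\forall t\le k.\tag{E.5}$$
Let $j$ be the first index in $[t,k-1]$ with $\ell_j\le\ell_{j-1}/K$, or let $j=k$ if there is none. In either case $|z_k-z_j|\le\ell_{j-1}/K$, because both points lie in $R_j$ and they coincide if $j=k$. Hence $\mathtt{dist}(z_k,E_{i,t})\ge\ell_{j-1}/K$. The choice of $j$ also gives $\ell_{j-1}\ge K^{-(j-t)}\ell_{t-1}$, which proves Eq. (E.5).

Now apply (I2) to the functions $w\mapsto V(z_kw)$. Together with Eq. (E.2) and Lemma 4, it gives
$$\tfrac54\,14^k\ell_k+2^{-D_k}\ge e^{-C_0k^2}\big(\omega_k/D_k^2\big)^{k+1}K^{-k^2}e^{-S_{k-1}}.$$
We have $\log(D_k^2/\omega_k)=\mathcal O(k^2+\log A)$ and $\log K=\mathcal O(k+\sqrt{A2^k})$. For a suitable constant $C_1$, independent of $A$, it follows that
$$\ell_k+2^{-D_k}\ge2\exp\big(-S_{k-1}-C_1\sqrt A\,k^32^{k/2}\big).\tag{E.6}$$
By the induction hypothesis and the choice of $A$, the exponential on the right is at least $e^{-A2^k}\ge2^{-D_k}$. Therefore $\lambda_k\le S_{k-1}+C_1\sqrt A\,k^32^{k/2}$, and Eq. (E.4) holds for $k$.

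In particular, $\ell_T\ge e^{-A2^T}$. We can thus choose $\mathbf w\in\Omega_T$ with
$$|z(\mathbf w)-1/Z^t|\ge\frac{\ell_T}{2T+1},\qquad\forall t\le T.\tag{E.7}$$
Lemma 5 now gives statement 1 for a sufficiently large $C$.

**Part 4. Statement 2.** Use $m=2^{T+1}-1$ unfrozen firms, with weights in disjoint nondegenerate compact subintervals of $(0,1/(8m)]$. In each period, take the group with the largest $\underline o_G$ as the pivot. Merge the rest in pairs, using the last assertion of Lemma 1. After period $j\le T$, there are $2^{T+1-j}-1$ groups. Each satisfies (I1) and contains a firm whose weight ranges over its whole interval.

After each merge, choose a merged group $G$ and two points $\mathbf w,\mathbf w'\in X_G$ at which this firm's weight takes the two endpoint values. Consider
$$\varphi(z)=\sum_{i\in G}\big[V(w_iz)-V(w_i'z)\big].$$
The two multisets of weights differ, so one of their power sums differs. Every Taylor coefficient in Lemma 2 is nonzero, so the analytic function $\varphi$ is not identically zero.

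All such functions lie in a compact family of nonzero analytic functions that does not depend on the policy. Hence there is a positive nondecreasing function $\eta$ with $\max_J|\varphi|\ge\eta(|J|)$ for every nondegenerate closed interval $J\subset[0,1]$.

By Eq. (E.2) and (P), the pivot moves the root over an interval of length at least $3\ell_{j-1}/(5m)$. Place $z_j$ at a maximizer of $|\varphi|$ on it. Eq. (E.2) then gives $\ell_j\ge\frac45\eta\big(3\ell_{j-1}/(5m)\big)$. It also bounds $\ell_0$ from below. Thus $\ell_T$ has a positive lower bound independent of the policy and of $n$. Eq. (E.7) and Lemma 5 complete the proof. □

## F. Proof of Theorem 1

The upper bound is Theorem 2. For the lower bound, take $C$ from Theorem 3 and set
$$T=\Big\lfloor\min\Big\{\log_3n-1,\ \log_2\frac{\log(1/\mu)}C\Big\}\Big\rfloor.$$
If $T<1$, there is nothing to prove. Otherwise $\epsilon,\Delta\le\exp(-C2^T)$, and statement 1 of Theorem 3 gives $T^\star>T$. The final assertion follows from statement 2 with $T=\lfloor\log_2n\rfloor-1$. □

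## G. Supporting Lemmas

### G.1 Lemma 1

**Lemma 1 (Merging Three Continua).** *For $e=1,2,3$, let $m_e$ be a continuous function on a continuum $X_e$, and suppose $m_1$ has the smallest oscillation. There is a continuum $X\subset X_1\times X_2\times X_3$ on which $m_1+m_2+m_3$ is constant and such that, for all continuous $g_e:X_e\to\mathbb R$,*
$$\inf_{s\in\mathbb R}\operatorname{osc}_{X_1}(g_1-sm_1)\le14\operatorname{osc}_X(g_1+g_2+g_3).\tag{G.1}$$
*There is also a continuum in $X_1\times X_3$ that projects onto $X_1$ and on which $m_1+m_3$ is constant.*

*Proof of Lemma 1.* If $m_1$ is constant, take the product of $X_1$ with single points. Otherwise, define
$$h_1=\frac{m_1-\min m_1}{\operatorname{osc}m_1},\qquad h_2=\frac{m_2-\min m_2}{\operatorname{osc}m_1},\qquad h_3=\frac{\max m_3-m_3}{\operatorname{osc}m_1}.$$
Then $h_1$ has range $[0,1]$, while $h_2$ and $h_3$ have minimum zero and maximum at least one. We construct $X$ inside $\{h_1+h_2=h_3\}$.

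We use the discrete mountain-climbing theorem. Suppose two integer sequences have increments in $\{-1,0,1\}$, run from $0$ to $s$, and stay in $[0,s]$. Then they can be traversed together at equal heights, with pauses and backward moves allowed. To see this, contract the plateaus and form the graph of equal-height pairs of positions, in which an edge moves both positions by one. For $s\ge1$, only the initial and final pairs have odd degree, so they lie in one component.

*Construction.* For an integer $\nu\ge1$, choose a finite chain in each $X_e$ from a zero of $h_e$ to a point with $h_e=1$. Require consecutive points, and their $h_e$-values, to differ by less than $1/\nu$. Require the chain in $X_1$ to be $1/\nu$-dense. Such chains exist by connectedness and compactness.

Call $\lfloor\nu h_e\rfloor$ the *level*, and let $x_e(s)$ be the first point of chain $e$ at level $s$. Call a triple of chain positions *balanced* if its first two levels add up to the third. Let $X^\nu$ consist of the triples reachable from the initial triple through balanced triples, moving each position by at most one at a time.

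Suppose $x$ is a point of chain 1 at level $s$, and $0\le t\le\nu-s$. Then
$$\big(x,\ x_2(t),\ x_3(s+t)\big)\in X^\nu\quad\text{if }x=x_1(s)\text{ or }s+t=\nu.\tag{G.2}$$
Indeed, walk along chain 1 to $x$ and then along chain 2 to $x_2(t)$. In both cases the total level stays in $[0,s+t]$. Mountain climbing matches this walk with chain 3 up to $x_3(s+t)$.

Let $X$ be the Hausdorff limit of a subsequence of $X^\nu$. It lies in $\{h_1+h_2=h_3\}$. It is connected because each $X^\nu$ is connected by steps whose length tends to zero.

*The estimate.* Put $\eta=\operatorname{osc}_{X^\nu}(g_1+g_2+g_3)$ and $G_e(s)=g_e(x_e(s))$. Comparing triples in Eq. (G.2) with the same third coordinate gives
$$|G_1(s+t)+G_2(0)-G_1(s)-G_2(t)|\le\eta,\qquad|g_1(x)-G_1(s)|\le\eta,\tag{G.3}$$
where $x$ is any point of chain 1 at level $s$.

Let $E$ be $G_1$ minus its affine interpolant at $0$ and $\nu$. Combining the first inequality with its special case $s=0$ yields
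$$|E(s+t)-E(s)-E(t)|\le2\eta.$$
Write $M=\max|E|$. For $s\le\nu/2$, taking $t=s$ gives $|E(s)|\le M/2+\eta$. For $s>\nu/2$, taking $t=\nu-s$ then gives $|E(s)|\le M/2+3\eta$. Hence $M\le6\eta$.

By Eq. (G.3), $g_1$ is within $7\eta$ of an affine function of $\lfloor\nu h_1\rfloor/\nu$ on chain 1. The slope is bounded by $\operatorname{osc}g_1$. Passing to the limit along a further subsequence proves Eq. (G.1).

For the last assertion, match all of chain 1 with chain 3 up to $x_3(\nu)$, and take a Hausdorff limit. □

### G.2 Lemma 2

**Lemma 2.** *There are constants $b\in[\underline s,\bar s]$ and $c_0\in(0,1)$ such that, for $\tau=b/(b+\underline s)$, the expansion $V_\tau(\zeta)=\sum_{m\ge1}\gamma_m\zeta^m$ satisfies $(c_0/m^3)^m\le|\gamma_m|\le6^m$ for all $m\ge1$.*

*Proof of Lemma 2.* By Lagrange inversion, $m\gamma_m$ is the coefficient of $v^{m-1}$ in $\exp(-m\tau v/(1-v))$. Cauchy's estimate on $|v|=1/2$ gives the upper bound.

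As a polynomial in $\tau$, $\gamma_m$ has degree $m-1$, and its leading coefficient has modulus $m^{m-1}/m!\ge1$. The discs of radius $c_0/m^3$ around the roots of all these polynomials cover a real length of at most $2c_0\sum_mm^{-2}$. For small $c_0$, they miss some $\tau\in[1/2,\bar s/(\bar s+\underline s)]$. Factoring $\gamma_m$ at this $\tau$ gives the lower bound. □

### G.3 Lemma 3

**Lemma 3.** *Let $k\ge1$, $\mathbf m(z)=(1,z,\dots,z^k)$ and $\mathbf y_1,\dots,\mathbf y_k\in\mathbb R^{k+1}$. There are sets $E_t\subset\mathbb C$, depending only on $k$ and $\mathbf y_1,\dots,\mathbf y_t$ and containing fewer than $k2^k$ points in total, with the following property. If $z\in[0,1]$, $1\ge\rho_1\ge\dots\ge\rho_k>0$ and $\mathtt{dist}(z,E_t)\ge\rho_t$ for all $t$, then*
$$\Big\|\mathbf m(z)-\sum_ts_t\mathbf y_t\Big\|_\infty\ge18^{-k^2}\prod_t\rho_t,\qquad\forall\mathbf s\in\mathbb R^k.$$

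*Proof of Lemma 3.* Define the polynomial vector $P_0(x)$ by $P_0(x)^\top\mathbf m(z)=(z-x)^k$. Recursively, let $\phi_t=P_{t-1}^\top\mathbf y_t$, replacing it by $1$ if it vanishes identically, and set
$$P_t=\phi_tP_{t-1}'-\phi_t'P_{t-1}.$$
By induction, $P_t^\top\mathbf y_l\equiv0$ for $l\le t$, and $\deg P_t\le k2^t$. Let $E_t$ be the zero set of $\phi_t$. The degrees of the $\phi_t$ sum to less than $k2^k$.

The rational vectors $Q_t=P_t/(\phi_1\cdots\phi_t)$ satisfy
$$Q_t=Q_{t-1}'+\Big(\sum_{l<t}\frac{\phi_l'}{\phi_l}-\frac{\phi_t'}{\phi_t}\Big)Q_{t-1}.\tag{G.4}$$
Thus $Q_k$ equals $P_0^{(k)}$ plus scalar multiples of lower derivatives of $P_0$, with coefficients regular at $z$. Consequently,
$$|Q_k(z)^\top\mathbf m(z)|=k!,\qquad Q_k(z)^\top\mathbf y_t=0\quad\forall t.\tag{G.5}$$

Put $\rho_0=1$, and let $M_t$ be the maximum of $\|Q_t\|_1$ on the disc $|x-z|\le2^{-t}\rho_t$. Then $M_0\le3^k$. On the $t$-th disc, Cauchy's estimate gives $\|Q_{t-1}'\|_1\le2^tM_{t-1}/\rho_t$. That disc is at distance at least $\rho_t/2$ from $E_1\cup\dots\cup E_t$, so the scalar factor in Eq. (G.4) has modulus at most $k2^{k+1}/\rho_t$.

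Hence $M_t\le6^kM_{t-1}/\rho_t$, and $\|Q_k(z)\|_1\le18^{k^2}/\prod_t\rho_t$. The result follows from Eq. (G.5) and Hölder's inequality. □

### G.4 Lemma 4

**Lemma 4.** *Let $V$ be as in Lemma 2. Let $k\ge1$ and $D\ge k+1$ be integers, $0<\omega\le1/12$, $\Theta=[\omega/(4D^2),\omega]$, and $f^1,\dots,f^k\in C(\Theta)$. There are sets $E_t\subset\mathbb C$, depending only on $k,D,\omega$ and $f^1,\dots,f^t$ and containing fewer than $k2^k$ points in total, such that*
$$\inf_{\mathbf s}\operatorname{osc}_{w\in\Theta}\Big(V(zw)-\sum_ts_tf^t(w)\Big)+2^{-D}\ge e^{-C_0k^2}\Big(\frac\omega{D^2}\Big)^{k+1}\prod_t\rho_t$$
*whenever $z\in[4/5,1]$, $1\ge\rho_1\ge\dots\ge\rho_k>0$ and $\mathtt{dist}(z,E_t)\ge\rho_t$ for all $t$. Here $C_0$ is a constant.*

*Proof of Lemma 4.* For a polynomial $P$ of degree at most $D$, Markov's inequality states that $\|P'\|_{[0,\omega]}\le(2D^2/\omega)\|P\|_{[0,\omega]}$ in the supremum norm. It implies $\|P\|_{[0,\omega]}\le2\|P\|_\Theta$. Iterating it bounds the coefficient $P_m$ of $w^m$ by $2(2D^2/\omega)^m\|P\|_\Theta$.

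By Lemma 2 and the Hahn–Banach theorem, the map $P\mapsto(P_m/\gamma_m)_{m=1}^{k+1}$ extends to a linear map $\Lambda:C(\Theta)\to(\mathbb R^{k+1},\|\cdot\|_\infty)$ with
$$\|\Lambda\|\le2\Big(\frac{2D^2(k+1)^3}{c_0\omega}\Big)^{k+1}.$$
Fix this extension independently of the $f^t$, and take the sets $E_t$ from Lemma 3 with $\mathbf y_t=\Lambda f^t$.

The map $\Lambda$ annihilates constants. It sends the degree-$D$ Taylor polynomial of $w\mapsto V(zw)$ to $z\,\mathbf m(z)$. By Lemma 2, that polynomial is within $2^{-D}$ of $V(zw)$ on $\Theta$. If $\eta$ denotes the infimum in the statement, Lemma 3 therefore gives
$$\|\Lambda\|\,(\eta+2^{-D})\ge\tfrac45\,18^{-k^2}\prod_t\rho_t.$$
The bound on $\|\Lambda\|$ completes the proof. □

### G.5 Lemma 5

**Lemma 5.** *In the markets of Section E, there is a constant $C_2$ such that every state $(\mathbf p,\mathbf r)$ satisfies*
$$|1/Z-z(\mathbf w)|\le C_2\big(\widetilde\kappa(\mathbf p,\mathbf r)+\Delta\big).$$
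*If $\Delta=0$, then also $|1/Z-z(\mathbf w)|\le C_2(\|\mathbf p-\mathbf p^\star\|_\infty+\|\mathbf r-\mathbf p^\star\|_\infty)$.*

*Proof of Lemma 5.* Put $\eta=\widetilde\kappa+\Delta$ and $\beta=b+\underline s$. The left side is at most one, so we may assume $\eta\le1/(2\overline p)$. Eq. (A.2) gives $|p_i-r_i|\le\eta$ and $|1/p_i-\beta(1-d_i)|\le\eta$. Hence $\beta(1-d_i)\ge1/(2\overline p)$ and
$$\Big|p_i-\frac1{\beta(1-d_i)}\Big|\le2\overline p^2\eta.$$
It follows that $u_i=a_i-\tau/(1-d_i)+\mathcal O(\eta)$. By Eq. (D.5), this means $d_i=V(w_ie^{\mathcal O(\eta)}/Z)$. Since $V$ is 1-Lipschitz, $|d_i-V(w_i/Z)|=\mathcal O(w_i\eta)$.

Summing over $i$ and using $1/Z+\sum_id_i=1$ gives $|\Phi(1/Z;\mathbf w)-1|=\mathcal O(\eta)$. The first claim follows from $\partial_z\Phi\ge1$. The second holds because $1/Z$ is 1-Lipschitz in the utilities with respect to the supremum norm. □

## H. Summary of Constants

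| Notation | Role | Location |
|---|---|---|
| $h$ | Pulse size | Section C.1 |
| $\xi$ | Distance from $\mathcal Q$ to the endpoints of $\mathcal P$ | Section C.2 |
| $L$ | Contraction factor of $H$ | Eq. (D.2) |
| $c_1$ | Accuracy required of $\hat x$, per unit of $\mu$ | Eq. (D.3) |
| $\rho$ | Radius on which $F^{-1}$ is holomorphic | Section D, Part 2 |
| $A,\ C_1$ | Constants in the recursion for $\lambda_k$ | Eqs. (E.4), (E.6) |
| $c_0,\ C_0,\ C_2$ | Constants in the supporting estimates | Lemmas 2, 4, 5 |
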